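# The size of formulations for a two-capacity mixing set on a tree

Claude

*Autonomous unpublished manuscript*

## Model:

Let $a_1<a_2$ be positive integers. Let $G$ be a tree with bipartition $(K,\,V_1\cup V_2)$ and edge set $E$, and let $b\in\mathbb Q^E$. We study the **tree set**

$$X=\left\{(s,x,y)\in\mathbb R^K\times\mathbb Z^{V_1}\times\mathbb Z^{V_2}:\ \begin{array}{ll}s_k+a_1x_v\ge b_{kv}, & kv\in E,\ v\in V_1\\ s_k+a_2y_v\ge b_{kv}, & kv\in E,\ v\in V_2\end{array}\right\},$$

which has $|E|$ rows. When $G$ is a star centred at a continuous variable, $X$ is the set of Agra and Constantino [1]. A general tree set is an intersection of such stars, which share integer variables without forming a cycle.

**Notation:** We write $P=\operatorname{conv}(X)$. The extension complexity $\operatorname{xc}(P)$ is the least number of inequalities in a linear system that projects onto $P$. Its maximum over all tree sets with capacities $a_1,a_2$ and at most $N$ rows is $\operatorname{xc}(a_1,a_2,N)$. Also $[D]=\{1,\dots,D\}$, and $\log$ has base 2.

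Put $g=\gcd(a_1,a_2)$, $p=a_1/g$ and $q=a_2/g$. Euclid's algorithm gives quotients $c_1,\dots,c_\ell$ and remainders

$$r_{-1}=q,\quad r_0=p,\quad r_{j-2}=c_jr_{j-1}+r_j,\quad 0\le r_j<r_{j-1},\quad r_\ell=0 .$$

The convergents $p_j/q_j$ of $p/q$ are given by $(q_{-1},p_{-1})=(0,1)$, $(q_0,p_0)=(1,0)$ and $(q_j,p_j)=c_j(q_{j-1},p_{j-1})+(q_{j-2},p_{j-2})$. Two consecutive vectors $(q_j,p_j)$ form a basis of $\mathbb Z^2$, and

$$pq_j-qp_j=(-1)^jr_j,\qquad q_jr_{j-1}+q_{j-1}r_j=q,\qquad q_\ell=q. \tag{1}$$

For $T\ge2$ let

$$\Pi(T)=\prod_{j=1}^{\ell}\min\{q_j/q_{j-1},\,T\}.$$

Since $c_j\le q_j/q_{j-1}\le c_j+1$ and $q_j\ge2q_{j-2}$, we have

$$2^{\lfloor \ell/2\rfloor}\le\Pi(T)\le q,\qquad \Pi(T)=q\ \text{ if }\ T\ge1+\max_jc_j. \tag{2}$$

Dividing $s$ and $b$ by $g$ does not change $\operatorname{xc}(P)$, so in the constructions we take $a_1=p$ and $a_2=q$.

**Results:** For a star, the decomposition in [1] gives a formulation whose size is polynomial in the number of rows, whatever the capacities are. We determine how far this extends to trees. The answer depends on the whole run of Euclid's algorithm.

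- For $N$ at least a constant times $\ell^3$, the number $\operatorname{xc}(a_1,a_2,N)$ is polynomially equivalent to $N\prod_j\min\{c_j+1,N\}$ (Theorem 4).
- A family of capacity pairs admits formulations of size polynomial in $N$ for all tree sets if and only if $\ell$ is bounded on the family (Corollary 1).
- Size $O(N^2q)$ always suffices. For consecutive Fibonacci capacities and any $\varepsilon>0$, some tree sets with $O_\varepsilon(\log^2q)$ rows need size $\Omega_\varepsilon(q^{1-\varepsilon})$. A similar bound holds for almost all pairs (Corollary 2).
- Linear optimization over tree sets is NP-hard when the two capacities are given in binary (Theorem 2).

The size bounds concern linear formulations. No upper bound is claimed for graphs with cycles.

With a single capacity these difficulties do not occur. One mixing set is described by the inequalities of Günlük and Pochet [5]. Miller and Wolsey [10] showed that mixing sets with common integer variables can be convexified separately, and Conforti, Di Summa, Eisenbrand and Wolsey [2] gave compact formulations on trees. The closest hardness results are those of Lagarias [8], for monotone integer programs with two variables per inequality, and of Eisenbrand and Rothvoß [3], for stars. Both use an unbounded number of distinct coefficients.

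**Residue conditions:** The following facts are classical (see Slater [11]). We include the proof.

**Lemma 1:** *Let $1\le j\le\ell$.*

*(a) If $x>0$ and $y$ are integers with $|px-qy|<r_{j-1}$, then $x\ge q_j$.*

*(b) Consecutive elements of $B(j)=\{x\in\mathbb Z: px\bmod q<r_{j-1}\}$ differ by at least $q_j$ and at most $2q_j$.*

*Proof.* (a) Write $(x,y)=\alpha(q_{j-1},p_{j-1})+\beta(q_j,p_j)$ with $\alpha,\beta\in\mathbb Z$. By (1), $|px-qy|=|\alpha r_{j-1}-\beta r_j|$. This is at least $r_{j-1}$ unless $\alpha=0$ or $\alpha\beta>0$. As $x>0$, we get $\alpha\ge0$ and $\beta\ge1$.

(b) The lower bound follows from (a). Adding $q_j$ to $x\in B(j)$ changes $px$ by $(-1)^jr_j$ modulo $q$. If this takes the residue out of $[0,r_{j-1})$, then adding $q_{j-1}$ as well brings it back, because $r_j<r_{j-1}$. So $x+q_j$ or $x+q_j+q_{j-1}$ lies in $B(j)$. ∎

**Example 1.** For $p=13$ and $q=21$ the quotients are $1,1,1,1,1,2$, and

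| $j$ | $q_j$ | $r_{j-1}$ | $B(j)$ modulo 21 | gaps |
|---|---|---|---|---|
| 2 | 2 | 8 | $0,2,5,7,10,13,15,18$ | 2, 3 |
| 4 | 5 | 3 | $0,5,13$ | 5, 8 |
| 6 | 21 | 1 | $0$ | 21 |

Thus one pair of capacities produces nearly regular grids at many different scales.

**Value functions:** A *representation* of a function $\varphi:\mathbb Z\to\mathbb R$ consists of:

- a tree set in which each continuous variable occurs in exactly two rows;
- a variable $x$ of capacity $p$, called the root;
- an affine function $F$ whose minimum over the points with a given value of $x$ is attained and equals $\varphi(x)$.

By identifying roots we can represent a nonnegative combination of represented functions, plus any constant. The numbers of rows add up.

A nonempty set $S\subseteq\mathbb Z$ is *$D$-simple* if $S=\{x:px\bmod q\in J\}$, where $J$ is a union of at most $D$ cyclic intervals of $\mathbb Z/q\mathbb Z$. In particular, a union of $D$ translates of $B(j)$ is $D$-simple.

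**Lemma 2:** *(a) Suppose $\varphi$ is bounded below and is represented with $m$ rows, and let $\lambda>0$. Then $x\mapsto\min_{x'\in\mathbb Z}\{\varphi(x')+\lambda|x-x'|\}$ is represented with $m+2$ rows.*

*(b) If $S$ is $D$-simple, then $\mathbf 1[x\notin S]$ and $\operatorname{dist}(x,S)$ are each represented with at most $4D+2$ rows.*

*Proof.* (a) Join the old root $x'$ to a new root $x$ by the rows $s+px\ge0$ and $s+px'\ge0$. The minimum over $s$ of the sum of the two slacks is $p|x-x'|$.

(b) For an integer $\alpha$ consider the rows $s+px\ge\alpha$ and $s+qy\ge0$, with slacks $\tau$ and $\tau'$. The difference $\Delta=\tau-\tau'=px-qy-\alpha$ ranges over the integers congruent to $px-\alpha$ modulo $q$. The minimum over $s$ of $\tau+q\tau'$ is $\Delta$ if $\Delta\ge0$, and it is at least $q$ otherwise. Hence $\tau+q\tau'$ represents $(px-\alpha)\bmod q$. In the same way, $q\tau+\tau'$ represents $(\alpha-px)\bmod q$.

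For $0\le h<q$, the function

$$\frac1q\Big((px-\alpha)\bmod q+(\alpha+h-px)\bmod q-h\Big)$$

equals 0 if $px$ lies in the cyclic interval $\{\alpha,\dots,\alpha+h\}$, and equals 1 otherwise. The complement of $J$ is a disjoint union of at most $D$ cyclic intervals, so $\mathbf 1[x\notin S]$ is a sum of at most $D$ such functions. Finally, $S$ has period $q$, so

$$\operatorname{dist}(x,S)=\min_{x'}\{q\,\mathbf 1[x'\notin S]+|x-x'|\},$$

and (a) applies. ∎

**Example 1 (cont.)** Take the rows

$$s+13x\ge0,\qquad s+21y\ge0,\qquad s'+13x\ge2,\qquad s'+21y'\ge0,$$

and weight their slacks by $1,21,21,1$. For fixed $x$ the minimum is 2 when $x\equiv0,5,13\pmod{21}$, and it is 23 otherwise.

**Digits:** We now store $n\ge1$ independent digits in one integer variable. Suppose that indices $1\le j_0<\dots<j_n\le\ell$ and positive integers $D_1,\dots,D_n$ satisfy

$$Q_0\ge2,\qquad Q_i\ge12D_iQ_{i-1}\quad(i\in[n]),\qquad\text{where }Q_i=q_{j_i}. \tag{3}$$

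Put $B_i=B(j_i)$, $W_i=4Q_{i-1}$ and $D=\max_iD_i$. The *windows of level $i$ with label* $h\in[D_i]$ are the intervals

$$[\beta+3(h-1)W_i,\ \beta+(3h-2)W_i],\qquad\beta\in B_i .$$

They have length $W_i$ and lie in $[\beta,\beta+Q_i-2W_i]$. By Lemma 1, distinct windows of level $i$ are at distance at least $2W_i$.

Let $\Omega$ be the set of $x\in B_0$ that lie in the interior of a window of every level. For $x\in\Omega$, let $\xi_i(x)$ be the label of its window of level $i$.

**Lemma 3:** *Every word $\xi\in[D_1]\times\dots\times[D_n]$ equals $\xi(x)$ for some $x\in\Omega$. Moreover, some function $\psi:\mathbb Z\to\mathbb Z_+$ with zero set $\Omega$ is represented with $O(nD)$ rows.*

*Proof.* Let $[l,l+W_i]$ be a window of level $i$. By Lemma 1 there is $\beta\in B_{i-1}$ with $l<\beta\le l+2Q_{i-1}$. Then $[\beta,\beta+Q_{i-1}]$ lies in the interior of the window. So the interior contains windows of level $i-1$ with every label if $i\ge2$, and a point of $B_0$ if $i=1$. Choosing windows from level $n$ downwards proves the first claim.

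Let $L_i$ and $R_i$ be the sets of left and right endpoints of the windows of level $i$. Put

$$\psi(x)=\mathbf 1[x\notin B_0]+\sum_{i=1}^n\big(\operatorname{dist}(x,L_i+1)+\operatorname{dist}(x,R_i-1)-W_i+2\big).$$

A point of $L_i+1$ and a point of $R_i-1$ are at distance at least $W_i-2$, with equality only if they come from the same window. So the $i$th term is nonnegative, and it vanishes exactly when $x$ is interior to a window of level $i$. Lemma 2 gives the representation. ∎

A *test* is a pair $f=(i,H)$ with $H\subseteq[D_i]$, and its complement is $\bar f=(i,[D_i]\setminus H)$. For $x\in\Omega$, let $\sigma_f(x)=1$ if $\xi_i(x)\in H$ and $\sigma_f(x)=-1$ otherwise. The main step is to multiply two of these signs inside a tree.

**Proposition 1:** *For any two tests $f,f'$ there is a function $\theta_{ff'}$, represented with $O(D)$ rows, such that*

$$\theta_{ff'}\ge-3\ \text{ on }\mathbb Z,\qquad\theta_{ff'}=-\sigma_f\sigma_{f'}\ \text{ on }\Omega .$$

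*Proof.* For $f=(i,H)$, let $S_f$ consist of the left endpoints of the windows of level $i$ with label in $H$, and the right endpoints of the other windows of level $i$. This set is $D$-simple. Write $d_f(x)=\operatorname{dist}(x,S_f)$. Each window of level $i$ has one endpoint in $S_f$ and the other in $S_{\bar f}$. Therefore

$$d_f(x)+d_{\bar f}(x)\ge W_i\quad\text{for all }x,\text{ with equality on }\Omega. \tag{4}$$

For $x\in\Omega$, the nearest point of $S_{\bar f}$ lies to the right of $x$ exactly when $\sigma_f(x)=1$. Since $x\pm1$ remain in the window,

$$d_{\bar f}(x+\delta)=d_{\bar f}(x)-\delta\,\sigma_f(x)\qquad(x\in\Omega,\ \delta=\pm1). \tag{5}$$

Let $i'$ be the level of $f'$. Define $\theta_{ff'}(x)=\min_{x'\in\mathbb Z}\Theta(x,x')$, where

$$\Theta(x,x')=d_f(x)+d_{f'}(x)+d_{\bar f}(x')+d_{\bar f'}(x')+4\cdot\mathbf 1[x'\in B_0]+4|x-x'|-W_i-W_{i'}-3 .$$

The complement of $B_0$ is 1-simple, so Lemma 2 represents $\theta_{ff'}$ with $O(D)$ rows. Distance functions are 1-Lipschitz, so (4) gives

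$$\Theta(x,x')\ge4\cdot\mathbf 1[x'\in B_0]+2|x-x'|-3\ge-3 .$$

Now let $x\in\Omega$. The last display shows that $\Theta(x,x')\ge1$ if $x'=x$ or $|x-x'|\ge2$. If $x'=x+\delta$ with $\delta=\pm1$, then $x'\notin B_0$ because $Q_0\ge2$. In that case (4) and (5) give

$$\Theta(x,x')=1-\delta\big(\sigma_f(x)+\sigma_{f'}(x)\big).$$

The minimum is therefore $1-|\sigma_f(x)+\sigma_{f'}(x)|=-\sigma_f(x)\sigma_{f'}(x)$. ∎

In the representations of $\psi$ and $\theta_{ff'}$, every variable is within distance 6 of the root.

**Lower bound:** We use the covering method of Yannakakis [12], with a quadratic function of the kind introduced for this purpose by Fiorini, Massar, Pokutta, Tiwary and de Wolf [4]. The next lemma adapts the induction of Kaibel and Weltge [7] from bits to larger alphabets.

For $A=(A_1,\dots,A_n)$ with $A_i\subseteq[D_i]$, and a word $\xi$, let $w(A,\xi)=|\{i:\xi_i\in A_i\}|$. Call the pair $(A,\xi)$ *disjoint* if $w(A,\xi)=0$. Call a set $\mathcal T$ of disjoint pairs *valid* if $w(A,\xi')\ne1$ for all $(A,\xi),(A',\xi')\in\mathcal T$.

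**Lemma 4:** *At least $\prod_i(D_i/2)$ valid sets are needed to cover all disjoint pairs.*

*Proof.* There are $\prod_iD_i2^{D_i-1}$ disjoint pairs. It suffices to show that every valid set has $|\mathcal T|\le2^{D_1+\dots+D_n}$. We use induction on $n$, the case $n=0$ being trivial.

The *prefix* of a pair is obtained by deleting $A_n$ and $\xi_n$. For $(A,\xi)\in\mathcal T$, let $Y$ be the set of last letters $\xi'_n$ of the members $(A',\xi')\in\mathcal T$ with the same prefix. Then $A_n\cap Y=\emptyset$, since otherwise $w(A,\xi')=1$ for such a member. Assign to $(A,\xi)$ the set

$$U=\big([D_n]\setminus(A_n\cup Y)\big)\cup\{\xi_n\}.$$

The prefix and $U$ determine the pair, because $\{\xi_n\}=U\cap Y$ and $A_n=[D_n]\setminus(U\cup Y)$.

If $(A,\xi)$ and $(A',\xi')$ are assigned the same $U$, then $\xi'_n\in U$ and $A_n\cap U=\emptyset$. So the last position does not contribute to $w(A,\xi')$. Hence, for each of the $2^{D_n}$ choices of $U$, the members assigned $U$ have distinct prefixes, and these prefixes form a valid set. The induction hypothesis finishes the proof. ∎

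**Theorem 1:** *For all capacities $a_1<a_2$ and every $T\ge64$, there is a tree set with $O(\ell^2T^6)$ rows such that*

$$1+\operatorname{xc}(P)\ \ge\ \big(\Pi(T)/T^2\big)^{1-6/\log T}.$$

*Its tree has radius at most 6, and each continuous variable occurs in exactly two rows.*

*Proof.* We first choose the scales. Let $j_0\in\{1,2\}$ be the first index with $q_{j_0}\ge2$. For as long as possible, let $j_i$ be the first index with $q_{j_i}\ge Tq_{j_{i-1}}$, and let $j_n$ be the last index so obtained. Put

$$t_i=\min\{Q_i/Q_{i-1},T^2\}\ge T,\qquad D_i=\lfloor t_i/12\rfloor .$$

Then (3) holds.

The indices $j_{i-1}<j\le j_i$ contribute at most $t_i$ to $\Pi(T)$, because $q_{j_i-1}<TQ_{i-1}$. The indices $j\le j_0$ contribute at most $T$, and so do the indices $j>j_n$. Thus $\Pi(T)\le T^2\prod_it_i$. If $n=0$ the bound is trivial, so assume $n\ge1$. Since $D_i/2\ge t_i/48\ge t_i^{1-6/\log T}$, it is enough to construct a set with

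$$1+\operatorname{xc}(P)\ge\prod_i(D_i/2). \tag{6}$$

Let $\mathcal F$ consist of the tests $(i,H)$ with $|H|\le1$ and their complements. Form $X$ by identifying the roots of the representations of $\psi$ and of all $\theta_{ff'}$ with $f,f'\in\mathcal F$. Call the corresponding affine functions $F_\psi$ and $F_{ff'}$. The number of rows is $O(n^2D^3)=O(\ell^2T^6)$.

For each word $\xi$, choose $x^\xi\in\Omega$ with digits $\xi$. The representations share only the root. So there is a point $z^\xi\in X$ with root value $x^\xi$ at which, simultaneously,

$$F_\psi(z^\xi)=0,\qquad F_{ff'}(z^\xi)=\theta_{ff'}(x^\xi)\quad\text{for all }f,f'\in\mathcal F .$$

Fix $A$. On $\Omega$, the constant 1 and all indicators $\mathbf 1[\xi_i(x)=h]$ are linear combinations of the signs $\sigma_f$, $f\in\mathcal F$. Hence $(w(A,\xi(x))-1)^2$ is a linear combination of products $\sigma_f\sigma_{f'}$. Replacing $f$ by $\bar f$ reverses the sign of a product. So there are $\lambda_{ff'}\ge0$ with

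$$(w(A,\xi(x))-1)^2=\sum_{f,f'}\lambda_{ff'}\theta_{ff'}(x)\qquad(x\in\Omega).$$

Put

$$F_A=\sum_{f,f'}\lambda_{ff'}\,(F_{ff'}+3F_\psi).$$

At a point of $X$ with root value $x$ we have $F_A\ge\sum\lambda_{ff'}(\theta_{ff'}(x)+3\psi(x))$. The right-hand side is a square if $x\in\Omega$. It is also nonnegative if $x\notin\Omega$, since then $\psi(x)\ge1$ and $\theta_{ff'}(x)\ge-3$. Thus $F_A\ge0$ is valid for $P$, and

$$F_A(z^\xi)=(w(A,\xi)-1)^2 .$$

Consider a formulation of $P$ with $m$ inequalities, and lift each $z^\xi$ to it. Let $\tau_1(\xi),\dots,\tau_m(\xi)$ be the slacks of the lifted point, and put $\tau_0(\xi)=1$. By Farkas' lemma there are $\mu_e(A)\ge0$ with

$$(w(A,\xi)-1)^2=\sum_{e=0}^m\mu_e(A)\,\tau_e(\xi).$$

For each $e$, the disjoint pairs with $\mu_e(A)>0$ and $\tau_e(\xi)>0$ form a valid set. These $m+1$ sets cover all disjoint pairs, so Lemma 4 gives (6). ∎

**Optimization:** The same construction gives a reduction from maximum cut.

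**Theorem 2:** *Minimizing a linear function over a tree set, with data in binary, is NP-hard. This holds even if $a_1,a_2$ are consecutive Fibonacci numbers, the tree has radius at most 6, and each continuous variable occurs in exactly two rows.*

*Proof.* Take a graph on $[n]$ with edge set $\mathcal E\ne\emptyset$. Choose consecutive Fibonacci numbers with $O(n)$ bits and $\ell\ge10n+2$. Since $q_{j+10}\ge32q_j$, condition (3) holds with $j_i=10i+2$ and $D_i=2$. Put $f_i=(i,\{1\})$ and consider

$$\varphi=\sum_{ii'\in\mathcal E}\big(\theta_{f_i\bar f_{i'}}+5\psi\big).$$

The proofs above construct a representation of $\varphi$ in polynomial time. Outside $\Omega$ we have $\varphi\ge2|\mathcal E|$. On $\Omega$ we have $\varphi=\sum_{ii'\in\mathcal E}\sigma_{f_i}\sigma_{f_{i'}}\le|\mathcal E|$, and every sign vector occurs by Lemma 3. So the minimum is $|\mathcal E|$ minus twice the size of a maximum cut. ∎

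**Upper bound:** We show that the coordinates of the extreme solutions take few values modulo $pq$. The perturbation argument is in the spirit of the vertex count of Hayes and Larman [6]. The passage from a list of values to a formulation is the construction of [2].

**Theorem 3:** *Every tree set with $N\ge1$ rows satisfies*

$$\operatorname{xc}(P)=O\big(N^2\,\Pi(256N^3)\big),$$

*with an absolute constant. In particular, $\operatorname{xc}(P)=O(N^2q)$.*

*Proof.* If $V_1$ or $V_2$ is empty, attach a new leaf of the missing capacity to a continuous variable. The original set is a projection of the new one. So it suffices to prove the bound $O(N^2\Pi(32N^3))$ when both sets are nonempty.

*Change of variables.* Let $V=K\cup V_1\cup V_2$. As $G$ is a tree, there is $\beta\in\mathbb Q^V$ with $b_{kv}=\beta_v-\beta_k$ on every edge. Put $u_k=s_k+\beta_k$ for $k\in K$, $u_v=\beta_v-px_v$ for $v\in V_1$, and $u_v=\beta_v-qy_v$ for $v\in V_2$. Then

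$$X=\{u\in\mathbb R^V:\ u_k\ge u_v\ (kv\in E),\quad u_v\in\Gamma_v\ (v\in V_1\cup V_2)\},$$

where $\Gamma_v=\beta_v+p\mathbb Z$ for $v\in V_1$ and $\Gamma_v=\beta_v+q\mathbb Z$ for $v\in V_2$.

By Meyer's theorem [9], the convex hull of a nonempty rational mixed integer set is a polyhedron with the same recession cone as the linear relaxation. Here that cone is $\mathcal C=\{d:d_k\ge d_v\ (kv\in E)\}$, and its lineality space consists of the constant vectors. Let $X^*$ be the set of points of $X$ that lie in minimal faces of $P$. Then $P=\operatorname{conv}(X^*)+\mathcal C$, and

$$u\in X^*,\ \ u\pm d\in X\quad\Longrightarrow\quad d\text{ is constant}. \tag{7}$$

Fix $u\in X^*$. By (7), each $k\in K$ has a neighbour $v$ with $u_k=u_v$. Give the vertices of $V_1$ type 1 and those of $V_2$ type 2, and give each $k$ the type of one such neighbour. Every coordinate $u_w$ then lies in a coset $\Gamma_v$ with $v$ of the same type as $w$.

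*Location of the coordinates.* For $0\le j<\ell$ put

$$Z_j=\bigcup_{v\in V_1,\ v'\in V_2}\{t\in\Gamma_v:\operatorname{dist}(t,\Gamma_{v'})<r_j\}.$$

We claim that

$$\operatorname{dist}(u_w,Z_j)<2Npq_j\qquad(w\in V,\ 0\le j<\ell). \tag{8}$$

Let $U$ be the component of $w$ in the forest formed by the edges with slack less than $2pq_j$. Suppose some edge in $U$ has ends of different types and slack less than $r_j$. The value at its end of type 1 then lies in $Z_j$, and following the path from $w$ to that end proves (8).

Suppose there is no such edge. Define $d$ to be $pq_j$ on the vertices of type 1 in $U$, $qp_j$ on the vertices of type 2 in $U$, and zero outside $U$. By (1), the two values differ by $r_j$ and lie in $[0,2pq_j]$. Adding $\pm d$ to $u$ has the following effects:

- every condition $u_v\in\Gamma_v$ is preserved;
- the slack of an edge in $U$ with ends of the same type does not change;
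- the slack of any other edge in $U$ changes by $r_j$;
- the slack of an edge leaving $U$ changes by at most $2pq_j$.

Hence $u\pm d\in X$, and $d$ is constant by (7). Both types occur in $V$ and $r_j\ne0$, so $d=0$. This forces $w$ to have type 2 and $p_j=0$, that is, $j=0$. For any $v\in V_1$, a nearest point of $\Gamma_v$ is at distance less than $p=r_0$ from $u_w$, and so belongs to $Z_0$. This proves (8).

*Counting.* For fixed $v,v'$, each $t$ in the corresponding part of $Z_j$ has a point $t'\in\Gamma_{v'}$ with $t-t'\in[0,r_j)$ or $t-t'\in(-r_j,0)$. By Lemma 1(a), two distinct points $t$ of the same kind differ by at least $pq_{j+1}$. Thus $Z_j$ is a union of at most $2N^2$ sets, each with gaps at least $pq_{j+1}$.

For $0\le j\le\ell$ let

$$\Lambda_j=\{t\in[0,pq):\operatorname{dist}(t,Z_h)<2Npq_h\ \text{ for all } j\le h<\ell\}.$$

Let $m_j$ be the least number of half-open intervals of length $pq_j$ that cover $\Lambda_j$. Then $m_\ell=1$. Subdividing intervals gives

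$$m_j\le2(q_h/q_j)\,m_h\qquad(j<h). \tag{9}$$

We also have

$$m_j\le16N^3m_{j+1}\qquad\text{if }q_{j+1}/q_j\ge4N. \tag{10}$$

To see this, extend a covering interval of length $pq_{j+1}$ by $2Npq_j$ on each side. Its length at most doubles, so it contains at most $4N^2$ points of $Z_j$. The open neighbourhood of radius $2Npq_j$ of each such point is covered by $4N$ intervals of length $pq_j$.

Call a ratio $q_{j+1}/q_j$ *large* if it exceeds $32N^3$. Apply (10) at each large ratio, and apply (9) once to each maximal run of the other ratios. The number of runs exceeds the number of large ratios by at most one. Therefore

$$m_0\le2\,\Pi(32N^3).$$

Let $\lambda_0<\dots<\lambda_{M-1}$ be the points of $\Lambda_0$ that lie in some $\Gamma_v$. There are at most $N$ cosets, and a half-open interval of length $p$ meets each of them at most once. So

$$M\le2N\,\Pi(32N^3).$$

All the sets $\Gamma_v$ and $Z_j$ have period $pq$. By (8), every coordinate of every point of $X^*$ therefore lies in $\Lambda=\{\lambda_0,\dots,\lambda_{M-1}\}+pq\mathbb Z$. Consequently $P=\operatorname{conv}(X\cap\Lambda^V)+\mathcal C$.

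*The formulation.* Introduce variables $\mu_{w,h}$ for $w\in V$ and $0\le h\le M$, subject to

$$\begin{aligned}
&\mu_{w,0}\ge\mu_{w,1}\ge\dots\ge\mu_{w,M}=\mu_{w,0}-1 && (w\in V),\\
&\mu_{v,h}=\mu_{v,h+1} && (v\in V_1\cup V_2,\ h<M,\ \lambda_h\notin\Gamma_v),\\
&\mu_{k,h}\ge\mu_{v,h} && (kv\in E,\ h<M),
\end{aligned} \tag{11}$$

and set

$$u_w=pq\,\mu_{w,0}+\sum_{h<M}\lambda_h(\mu_{w,h}-\mu_{w,h+1}).$$

The integer solutions of the first line of (11) correspond to the values $u_w\in\Lambda$, through $\mu_{w,h}=\lfloor(u_w-\lambda_h)/(pq)\rfloor$ for $h<M$. For these solutions, the second line says that $u_v\in\Gamma_v$.

The third line says that $u_k\ge u_v$. It is implied by $u_k\ge u_v$, and if $u_k<u_v$ it fails at the index $h$ with $u_v\equiv\lambda_h\pmod{pq}$.

System (11) consists of difference constraints with integer right-hand sides, so it defines an integral polyhedron. Its image is therefore $\operatorname{conv}(X\cap\Lambda^V)$. Adding a vector of $\mathcal C$ gives a formulation of $P$ with $O(NM)$ inequalities. ∎

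The two bounds match up to a polynomial, for every pair of capacities.

**Theorem 4:** *There is an absolute constant $\gamma$ such that, for all $a_1<a_2$ and all $N\ge\gamma\ell^3$,*

$$\Big(N\prod_{j=1}^\ell\min\{c_j+1,N\}\Big)^{1/\gamma}\ \le\ \operatorname{xc}(a_1,a_2,N)\ \le\ \Big(N\prod_{j=1}^\ell\min\{c_j+1,N\}\Big)^{\gamma}.$$

*Proof.* Write $\Pi'=\prod_j\min\{c_j+1,N\}$ and $\chi=\operatorname{xc}(a_1,a_2,N)$. For $N\ge2$ we have $256N^3\le N^{11}$, so $\Pi(256N^3)\le(\Pi')^{11}$. Theorem 3 now gives the upper bound.

For the lower bound, first note that $\chi\ge N$. Indeed, the slacks of a tree set with exactly $N$ rows map $P$ onto a pointed polyhedron of dimension $N$. A polyhedron with $m$ inequalities has dimension at most $m$ modulo its lineality space, so no pointed image of it has dimension greater than $m$.

Next take $T=N^{1/20}$. If $\gamma$ is large, then $T\ge2^{12}$, and the set of Theorem 1 has $O(N^{2/3+3/10})\le N$ rows. Since $\Pi(T)\ge\Pi(N)^{1/20}$, we obtain

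$$\Pi(N)^{1/40}\le T(1+\chi)\le2\chi^2 .$$

By (2), $\Pi'\le2^\ell\,\Pi(N)\le2\,\Pi(N)^3$. Hence $N\Pi'\le2\chi\,(2\chi^2)^{120}$, which proves the lower bound. ∎

**Corollary 1:** *Let $\mathcal A$ be a family of pairs $a_1<a_2$. One polynomial in $N$ bounds $\operatorname{xc}(a_1,a_2,N)$ for all pairs in $\mathcal A$ if and only if the number $\ell$ of steps of Euclid's algorithm is bounded on $\mathcal A$.*

*Proof.* If $\ell\le\ell_0$, Theorem 3 gives the bound $O(N^2(256N^3)^{\ell_0})$. Conversely, Theorem 4 with $N=\lceil\gamma\ell^3\rceil$ gives $\operatorname{xc}(a_1,a_2,N)\ge2^{\ell/\gamma}$. ∎

For instance, the pairs $(a,ca)$ and $(a,ca+1)$ have $\ell\le2$. They admit formulations of size polynomial in $N$, however large $a$ and $c$ are.

**Corollary 2:** *Let $0<\varepsilon\le1/2$, and suppose that $c_j\le c$ for all $j$. Then some tree set with $O_\varepsilon(c^6\log^2q)$ rows has*

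$$\operatorname{xc}(P)=\Omega_\varepsilon\big(q^{1-\varepsilon}/c^2\big).$$

*The hypothesis holds with $c=2$ for consecutive Fibonacci numbers. For each $a_2$, it holds with $c=(\log a_2)^2$ for all but a fraction $O(1/\log a_2)$ of the integers $a_1<a_2$.*

*Proof.* Apply Theorem 1 with $T=\max\{c+1,2^{6/\varepsilon}\}$. By (2), $\Pi(T)=q$ and $\ell=O(\log q)$. This gives the first claim, and the second is immediate.

For the last claim, suppose that $c_{j+1}>c$ for some $0\le j<\ell$, and put $t=q_j$. By (1), $a_1t\equiv\pm\delta\pmod{a_2}$, where

$$0<\delta=gr_j\le a_2/q_{j+1}<a_2/(ct).$$

For fixed $t$, the number $\delta$ must be a multiple of $\gcd(t,a_2)$. Each choice of $\delta$ and of the sign then gives $\gcd(t,a_2)$ values of $a_1$ modulo $a_2$. So each $t$ accounts for at most $2a_2/(ct)$ values. Summing over $t\le a_2$ gives at most $2a_2(1+\ln a_2)/c$ exceptions. ∎

Thus the exponent of $q$ in the bound $O(N^2q)$ cannot be lowered, even at the price of an arbitrary polynomial in $N$.
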